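\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\W}{\mathcal{W}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Posets of games are not Sperner]{The posets of simple, linear and weighted games on many players are not Sperner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simple games, linear games and weighted games on $n$ players form three posets, each ranked by the number of losing coalitions. The first is the free distributive lattice on $n$ generators. We prove that, for all sufficiently large $n$, none of the three has the Sperner property: each contains an antichain larger than its largest rank. For simple and linear games we show more. If $n$ is large and two consecutive ranks lie between $2^n/n^3$ and $2^n-2^n/n^3$, then neither can be matched into the other. For weighted games we obtain the larger antichain from polytopes of realizations that meet at a common point.
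\end{abstract}

\maketitle

\section{Introduction}

A \emph{simple game} describes a yes-or-no vote among $n$ players by declaring which coalitions win. It is \emph{linear} if it respects a fixed ordering of the players by strength, and \emph{weighted} if it can moreover be described by weights and a quota. Comparing games by their sets of losing coalitions gives three posets
\[
\W_n\subseteq J_n\subseteq \Sg_n
\]
of weighted, linear and simple games. The largest is the free distributive lattice on $n$ generators. Krohn and Sudh\"olter~\cite{KS95} used the ordering to generate linear and weighted games. Mason and Parsley~\cite{MP} showed that $\W_n$ is an induced subposet of $J_n$, and that its covering relations record which polytopes of realizations share a facet. The sizes of these posets have been studied extensively; see \cite{JMP,Kor81} for simple games, \cite{KT} for linear games and \cite{Xie} for threshold functions.

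A ranked poset is \emph{Sperner} if no antichain is larger than its largest rank. The posets of \emph{coalitions} from which our games are built have this property. For the Boolean lattice this is Sperner's theorem, and for the poset $M(n)$ underlying linear games it is a theorem of Stanley~\cite{Sta80}. It is natural to ask whether the posets of \emph{games} inherit it. For $\Sg_n$ the question belongs to a classical family. The lattice of order ideals of a product of at most three chains is Sperner~\cite{Pro84,Sta80}, and $\Sg_n$ consists of the nontrivial order ideals of a product of $n$ two-element chains. We refer to \cite{Eng97} for background. To our knowledge the question has not been settled for any of the three posets. We answer it negatively for all three when $n$ is sufficiently large. We do not determine the smallest $n$ for which the property fails.

Our first main result, Theorem~\ref{thm:main1}, concerns $\Sg_n$ and $J_n$. For large $n$ and every $r$ between $2^n/n^3$ and $2^n-2^n/n^3$, we find a family of games of rank $r+1$ that outnumbers the games of rank $r$ beneath it. Exchanging one family for the other enlarges rank $r$ to a bigger antichain. The same kind of exchange underlies the counterexamples of Dilworth and Greene~\cite{DG71} for geometric lattices and of Canfield~\cite{Can78} for the partition lattice. Since our range includes every largest rank, we never need to locate one exactly.

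The games in this family are arbitrary on a thin layer of coalitions, and agree with a fixed weighted game elsewhere, apart from small clusters of exceptions. Describing monotone functions in this way goes back to Korshunov~\cite{Kor81}; see also \cite{JMP}. Bounding the size of the clusters is an idea from the study of metastable states in statistical mechanics~\cite{CCO74}. For simple games the required estimate on clusters is short. For linear games we construct a flow on $M(n)$ and combine it with an adaptation of Sapozhenko's container method~\cite{Sap87}, of which \cite{Gal} is an exposition.

Our second main result, Theorem~\ref{thm:main2}, concerns $\W_n$. For large $n$, every rank other than a bounded number at the top and bottom can be enlarged to a bigger antichain. Here we follow the geometric viewpoint of \cite{MP}. We construct a point of quota-weight space at which many polytopes meet, in such a way that leaving a typical one of them through a bottom facet always leads to another one of them.

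Section~\ref{sec:background} fixes notation. Section~\ref{sec:simple} proves Theorem~\ref{thm:main1} for simple games and reduces the linear case to an estimate proved in Section~\ref{sec:clusters}. Section~\ref{sec:weighted} treats weighted games and is independent of those two sections. Section~\ref{sec:future} lists some open problems.

\section{Background}\label{sec:background}

\subsection{Coalitions and games}

A \emph{coalition} is a subset of $[n]=\{1,\dots,n\}$, which we identify with its indicator vector. Let $B_n$ be the set of coalitions ordered by inclusion. The poset $M(n)$ has the same elements, and $y$ covers $x$ in $M(n)$ if $y$ is obtained from $x$ by adding player $1$ or by replacing a member $i$ with a nonmember $i+1$. The \emph{level} $\lambda(x)$ is $|x|$ in $B_n$ and $\sum_{i\in x}i$ in $M(n)$.

\begin{definition}
We identify a game with its set of losing coalitions. The posets $\Sg_n$ and $J_n$ consist of the nonempty proper order ideals of $B_n$ and of $M(n)$, respectively. The poset $\W_n$ consists of the games in $J_n$ of the form $\{x:\sum_{i\in x}w_i<q\}$ with $0\le w_1\le\dots\le w_n$. All three are ordered by inclusion, and the \emph{rank} of a game is its number of losing coalitions.
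\end{definition}

In the \emph{dual} of a game, $x$ loses exactly when its complement wins in the original game. Duality reverses each of the three orders and exchanges ranks $r$ and $2^n-r$.

\subsection{Deficient ranks}

Let $L$ be one of the three posets and $L_r$ its set of games of rank $r$. For $\HH\subseteq L_{r+1}$, let $\partial\HH$ be the set of games in $L_r$ lying below a member of $\HH$.

\begin{definition}
Rank $r$ is \emph{deficient} if $|\partial\HH|<|\HH|$ for some $\HH\subseteq L_{r+1}$.
\end{definition}

In that case $(L_r\setminus\partial\HH)\cup\HH$ is an antichain larger than $L_r$. By duality, $L$ fails to be Sperner as soon as $r$ or $2^n-r$ is deficient for some largest rank $r$.

\subsection{Facts about the coalition posets}

Let $P$ be $B_n$ or $M(n)$. Distances in $P$ are measured in the Hasse diagram, which has maximum degree at most $n$. A set is \emph{$i$-linked} if it becomes connected when we join its elements at distance at most $i$. Throughout, $n$ is sufficiently large and implied constants are absolute. We use three standard facts.

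\begin{enumerate}
\item[(F1)] $P$ is a distributive lattice. Hence two distinct elements have at most one common lower cover, and the Hasse diagram is a subgraph of a hypercube. By the edge-isoperimetric inequality~\cite{Har64}, any $k$ elements span at most $\frac12k\log_2k$ edges.
\item[(F2)] $P$ has at most $n^2$ levels, and their sizes form a unimodal sequence~\cite{Sta80}.
\item[(F3)] For $i\le 8$ there are at most $2^nn^{O(s)}$ nonempty $i$-linked sets of size at most $s$. Indeed, each is the range of a walk with at most $2s$ steps of length at most $i$.
\end{enumerate}

\section{Simple and linear games}\label{sec:simple}

\begin{theorem}\label{thm:main1}
Let $n$ be sufficiently large, and let $L$ be $\Sg_n$ or $J_n$. Every rank $r$ with
\begin{equation}\label{eq:range}
2^n/n^3\le r\le 2^n-2^n/n^3
\end{equation}
is deficient. The poset $L$ is not Sperner, and it has an antichain whose size exceeds that of its largest rank by at least $2^{2^n/n^8}$.
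\end{theorem}

Duality gives the first statement of the next corollary. The second holds because a poset with a symmetric chain decomposition is Sperner.

\begin{corollary}
Let $n$ be sufficiently large, and let $L$ be $\Sg_n$ or $J_n$. If $r$ and $r+1$ both satisfy \eqref{eq:range}, then neither of $L_r$ and $L_{r+1}$ can be matched into the other along covering relations. Moreover, $L$ has no symmetric chain decomposition.
\end{corollary}

In this section and the next, $P$ is the coalition poset belonging to $L$, and $r$ is a fixed integer satisfying \eqref{eq:range}.

\subsection{A layer of coalitions}

Put $b=\lceil 12\log_2n\rceil$ and $m=n-b$. For a coalition $x$, define
\[
\pi(x)=\sum_{i\in x,\ i>m}2^{i-m-1}\in[0,2^b),\qquad h(x)=2^b\lambda(x)+\pi(x).
\]
The fibers of $\pi$ are called \emph{blocks}. There are $2^b$ of them, each a copy of $B_m$ or $M(m)$. Since $\pi$ preserves order, $h$ increases by at least $2^b$ along every cover, and by exactly $2^b$ along a cover inside a block. For an integer $q$, let
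\[
D=\{x:h(x)<q\},\qquad A=\{x:q\le h(x)<q+2^b\},\qquad Q=D\cup A.
\]
Then $D$ and $Q$ are order ideals and $A$ is an antichain. If $x\in D$, every upper cover of $x$ in its own block lies in $Q$.

Each value of $h$ is taken at most $2^m$ times. So, as $q$ increases, $|D|+|A|/2$ rises from $0$ to $2^n$ in steps of at most $2^m$. We fix $q$ so that, with $a=|A|$ and $j=r-|D|$,
\begin{equation}\label{eq:offset}
2^m\le a/2-j\le 2^{m+1}.
\end{equation}
Thus a game of rank $r$ between $D$ and $Q$ contains slightly less than half of $A$.

\begin{lemma}\label{lem:layer}
We have $a\ge 2^n/n^7$. Every coalition in $Q$ omits at least $m/4$ of the players in $[m]$.
\end{lemma}

\begin{proof}
Let $k=\lfloor q/2^b\rfloor$. Levels in $Q$ are at most $k+1$, and levels in $P\setminus D$ are at least $k$. Both sets have at least $2^n/(2n^3)$ elements, by \eqref{eq:range} and \eqref{eq:offset}. By (F2), one of the levels $k$ and $k+1$ has at least $2^n/(2n^5)$ elements. Within each block, $A$ consists of all elements of level $k$ or of all elements of level $k+1$. Hence every element of either level is in $A$ or adjacent to $A$, unless it is the top or bottom of its block. This gives $(n+1)a\ge 2^n/(2n^5)-2^{b+1}$, and the first claim follows.

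By Hoeffding's inequality, an exponentially small proportion of coalitions have level above $0.51\lambda([n])$. Therefore $k\le0.51\lambda([n])$. A coalition with $s$ members has level $s$ in $B_n$ and at least $s(s+1)/2$ in $M(n)$. So coalitions in $Q$ have at most $0.72n$ members, which gives the second claim.
\end{proof}

\subsection{Holes and clusters}

The \emph{holes} of a game $I\subseteq Q$ are the elements of $Z=D\setminus I$. They form a filter of $D$, that is, a subset closed upwards within $D$. Let $g(Z)$ be the number of elements of $A$ lying above some element of $Z$. Each of these covers an element of $Z$, so $g(Z)\le n|Z|$. They must all win, and the other elements of $A$ are unconstrained. The number of games $I\subseteq Q$ of rank $r$ with set of holes $Z$ is therefore
\[
\nu_r(Z)=\binom{a-g(Z)}{j+|Z|}.
\]
The number $\nu_{r+1}(Z)$ is given by the same formula with $j+1$ in place of $j$.

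A \emph{cluster} is a nonempty $2$-linked filter of $D$. The $2$-linked components of any filter $Z$ of $D$ are clusters, and $g(Z)$ is the sum of their values of $g$. The next proposition says that clusters of moderate size are unlikely.

\begin{proposition}\label{prop:clusters}
There are a number $K$ with $n^4\le K\le2^{n/10}$ and a set $E\subseteq P$ with $|E|\le K$ such that, for $1\le s\le n^3K$,
\[
\sum_\gamma2^{-g(\gamma)}\le2^n\exp\bigl(-\sqrt n-s/n^{3/2}\bigr).
\]
The sum is over all clusters of size $s$ if $s>K$, and over the clusters of size $s$ disjoint from $E$ if $s\le K$.
\end{proposition}

\begin{proof}[Proof for $P=B_n$]
Take $K=n^4$ and $E=\emptyset$. A cluster $\gamma$ of size $s$, together with the $g=g(\gamma)$ elements of $A$ above it, spans at least $sm/4$ edges by Lemma~\ref{lem:layer}. Since $s+g\le(n+1)n^7$, (F1) gives $g\ge cns/\log n$ for a constant $c>0$. By (F3), the sum is at most $2^nn^{O(s)}2^{-cns/\log n}$, which suffices.
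\end{proof}

The proof for $P=M(n)$ occupies Section~\ref{sec:clusters}.

\begin{proof}[Proof of Theorem~\ref{thm:main1}]
Put $V=2^m/n^2$. Call a filter $Z$ of $D$ \emph{tame} if each of its $2$-linked components has size at most $K$, and \emph{admissible} if in addition $|Z|\le V$. Let $\HH$ be the set of games $I\subseteq Q$ of rank $r+1$ whose set of holes is admissible, and put
\[
\Sigma=\sum_{Z\text{ admissible}}\nu_r(Z).
\]
For admissible $Z$ we have
\[
\frac{\nu_{r+1}(Z)}{\nu_r(Z)}=\frac{a-g(Z)-j-|Z|}{j+|Z|+1}.
\]
By \eqref{eq:offset}, the numerator exceeds the denominator by at least $2^{m+1}-(n+2)V-1\ge2^m$. Hence
\begin{equation}\label{eq:gain}
|\HH|\ge(1+2^{-b})\Sigma.
\end{equation}

We next estimate the effect of adding holes. Let $Z$ be admissible, and let $Z'$ be a filter of $D$ with no element within distance $2$ of $Z$. Put $N=a-g(Z)$, $J=j+|Z|$ and $p=J/N$. Lemma~\ref{lem:layer} and \eqref{eq:offset} give $p=\frac12+O(n^{-5})$. Every binomial probability is at most $1$, while $\binom NJp^J(1-p)^{N-J}\ge1/(N+1)$ because $J$ is the mode. Using also $g(Z')\le n|Z'|$, we obtain
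\begin{equation}\label{eq:add}
\frac{\nu_r(Z\cup Z')}{\nu_r(Z)}\le(N+1)(1-p)^{g(Z')}\Bigl(\frac{1-p}{p}\Bigr)^{|Z'|}\le2^{n+1}\,2^{-g(Z')}e^{|Z'|/n^3}.
\end{equation}

A game in $\partial\HH$ has at most one more hole than a game in $\HH$, and a new hole joins at most $n^2$ components. So its set of holes is of one of three kinds.

\smallskip
\emph{(i) It is admissible.} There are at most $\Sigma$ such games.

\smallskip
\emph{(ii) It has a component $\gamma$ with $K<|\gamma|\le n^3K$, and the remaining holes form an admissible set.} By \eqref{eq:add} and Proposition~\ref{prop:clusters}, the number of such games is at most
\[
2^{2n+1}\,\Sigma\sum_{s>K}\exp(-s/n^{3/2}+s/n^3)\le2^{-n}\Sigma,
\]
since $K\ge n^4$.

\smallskip
\emph{(iii) It is tame and has more than $V$ elements.} We apply \eqref{eq:add} with $Z=\emptyset$. The number of such games is at most
\[
2^{n+1}\nu_r(\emptyset)\,e^{-V/n^3}\sum_{Z'\text{ tame}}2^{-g(Z')}e^{2|Z'|/n^3}.
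\]
The summand is a product over the components of $Z'$. Those meeting $E$ have at most $K^2$ elements in total, so summing over their union contributes a factor at most $e^{O(nK^2)}$. By Proposition~\ref{prop:clusters}, the other components contribute a factor at most
\[
\prod_{|\gamma|\le K,\ \gamma\cap E=\emptyset}\bigl(1+2^{-g(\gamma)}e^{2|\gamma|/n^3}\bigr)\le\exp\bigl(n^22^ne^{-\sqrt n}\bigr).
\]
Since $V/n^3\ge2^n/n^{18}$, both factors are $e^{o(V/n^3)}$. So there are at most $2^{-n}\Sigma$ games of this kind.

\smallskip
Combining the three cases with \eqref{eq:gain}, and using $\Sigma\ge\binom aj\ge2^{a/3}$, we find
\[
|\HH|-|\partial\HH|\ge(2^{-b}-2^{1-n})\Sigma\ge2^{2^n/n^8}.
\]

It remains to check that every largest rank satisfies \eqref{eq:range}. Some level of $P$ has at least $2^n/n^2$ elements, and its subsets generate distinct ideals. So some rank of $L$ has at least $2^{2^n/n^2-n-1}$ games. A rank $r<2^n/n^3$ has at most $\binom{2^n}{r}\le(en^3)^{2^n/n^3}$ games, which is fewer. Duality handles the ranks above $2^n-2^n/n^3$.
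\end{proof}

\section{Clusters in the poset $M(n)$}\label{sec:clusters}

In this section $P=M(n)$. The argument given for $B_n$ does not apply, because coalitions near the middle of $M(n)$ can have very few covers. We will show that clusters still expand by a factor $1+c/n$, and that this is enough.

Here an \emph{edge} is a covering pair $x\lessdot y$ within one block; distances are still measured in all of $P$. Within a block we write a coalition as a binary word $x_m\cdots x_1$. Going up an edge replaces a factor $01$ by $10$, or a final $0$ by $1$. The number $d(x)$ of edges going down from $x$ is its number of runs of ones. It changes by at most $1$ along an edge. The number of edges going up from $x$ is its number of runs of zeros, which is at least $d(x)-1$.

Put $K=2^{\lfloor10^{-5}m\rfloor}$. Call $x$ \emph{good} if $d(x)\ge c_0m$, and \emph{bad} otherwise. There are $\binom{m+1}{2i}$ words with $i$ runs of ones, so we may fix the constant $c_0>0$ such that $P$ has at most $\sqrt K$ bad elements. Let $E$ consist of the bad elements and their neighbors.

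\subsection{A flow on coalitions}

\begin{lemma}\label{lem:flow}
The edges $x\lessdot y$ with $x\in D$ can be given nonnegative values $f(x,y)=O(1/n)$ such that $\sum_yf(x,y)=1$ for every good $x\in D$, and
\[
f(y):=\sum_xf(x,y)\le1-\frac1{20m}+\frac{600\,d(y)}{m^2}\qquad\text{for every }y\in Q.
\]
\end{lemma}

\begin{proof}
Write a word with $z$ zeros as $1^{\mu_0}0\,1^{\mu_1}0\cdots0\,1^{\mu_z}$. Let $\eta_i=[\mu_i\ge1]$, where brackets denote indicators, so that $d=\sum_i\eta_i$. An edge that moves the $i$th zero receives the label $i$. Going up such an edge transfers a unit from $\mu_i$ to $\mu_{i-1}$. An edge that changes only the final letter receives the label $z/2$, where $z$ is the number of zeros in its lower word.

The labels on the edges going up from a word sum to
\[
\Lambda=\sum_{i=1}^zi\eta_i+\frac z2(1-\eta_z),
\]
and those on the edges going down sum to
\begin{equation}\label{eq:down}
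\sum_{i=1}^zi\eta_{i-1}+\frac{z+1}2\eta_z=\Lambda-\frac z2+d-\frac{\eta_z}2.
\end{equation}
We have $d(d-1)/2\le\Lambda\le m^2$, and $\Lambda$ changes by $O(m)$ along any edge. For an edge moving the $i$th zero with $i<z$, the change is exactly
\begin{align*}
(i-1)(1-\eta_{i-1})-i[\mu_i=1]&\quad\text{going up},\\
i(1-\eta_i)-(i-1)[\mu_{i-1}=1]&\quad\text{going down}.
\end{align*}
Multiply each change by the label of its edge. Summing over the edges going up from a word, or over the edges going down, gives in both cases $\Theta+O(m^2)$, where
\[
\Theta=\sum_{i=1}^zi^2\bigl([\mu_i\ge2]-\eta_{i-1}\eta_i\bigr).
\]
Here we have shifted an index by one in the second sum, at a cost of $O(m^2)$. The at most two edges not covered by the exact formulas also contribute $O(m^2)$. Note that $\Theta=O(m^3)$, and that $\Theta$ changes by $O(m^2)$ along an edge.

Now consider words within distance $2$ of a good word in their block. For these, $\Lambda$ has order $m^2$. Let $c(x,y)$ be the label of the edge $xy$ divided by $\sqrt{\Lambda(x)\Lambda(y)}$. For a good word or a neighbor of one, let $c^+$ and $c^-$ be the sums of $c$ over the edges going up and going down. Expanding the square root to first order and using \eqref{eq:down}, we get
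\[
c^+=1-\frac{\Theta}{2\Lambda^2}+O(m^{-2}),\qquad
c^-=1-\frac{z/2-d}{\Lambda}-\frac{\Theta}{2\Lambda^2}+O(m^{-2}).
\]
In particular $c^+=1+O(1/m)$, and $c^+$ changes by $O(m^{-2})$ along an edge.

Define $f(x,y)=c(x,y)/c^+(x)$ if $x$ is good, and $f(x,y)=0$ otherwise. Only the bound on $f(y)$ needs proof, and we may assume that $y$ has a good lower neighbor. Evaluating $z$, $d$ and $\Lambda$ at $y$, we have
\[
f(y)\le\frac{c^-(y)}{c^+(y)}+O(m^{-2})=1-\frac{z/2-d}{\Lambda}+O(m^{-2}).
\]
Lemma~\ref{lem:layer} gives $z\ge m/4$. If $d\le m/16$, it follows that $f(y)\le1-1/(20m)$. If $d>m/16$, then $f(y)\le1+2/(d-1)+O(m^{-2})\le1+33/m$. The stated bound holds in both cases.
\end{proof}

\subsection{Counting clusters}

Steps 2 and 3 below follow the plan of Sapozhenko~\cite{Sap87}. His method is usually applied to two levels of a nearly regular graph, whereas our clusters may occupy many levels and have widely varying degrees.

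\begin{proof}[Proof of Proposition~\ref{prop:clusters} for $P=M(n)$]
Let $\gamma$ be a cluster of size $s$ occurring in the sum. For $X\subseteq D$, write $X^+$ for the set of upper ends of the edges going up from $X$. Put
\[
G=\gamma^+,\qquad Y=\{x\in D:\ x\text{ is good and }\{x\}^+\subseteq G\},\qquad t=|G|-|Y|.
\]
Then $|G|\le n^4K$, $G\cap D\subseteq\gamma$ and $g(\gamma)\ge|G\cap A|$. Every good element of $\gamma$ lies in $Y$. Either $\gamma$ avoids $E$ or $s>K$, so $\gamma\cup G$ has at most $s/n^{10}$ bad elements. In particular $|Y|\ge s/2$. Call an edge $x\lessdot y$ a \emph{boundary edge} if $y\in G$ and $x\notin Y$, and let $\beta$ be the number of these.

\medskip
\emph{Step 1: expansion.} If $x\lessdot y$ is an edge with $x\in Y$, then at least $d(y)-2$ edges go up from $x$, and $d(y)\ge c_0m-1$. Dividing one unit equally among the edges going up from each $x\in Y$, we find
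\[
|Y|\le\bigl(1+O(1/m)\bigr)\sum_{x\lessdot y,\ x\in Y}\frac1{d(y)}\le\bigl(1+O(1/m)\bigr)\Bigl(|G|-\frac\beta m\Bigr).
\]
Thus $\beta\le mt+O(|G|)$. Lemma~\ref{lem:flow} gives $|Y|\le\sum_{y\in G}f(y)\le2|G|$. By (F1), the number of edges going up from $Y$ is then at most $\frac32|G|\log_2(3|G|)\le2\cdot10^{-5}m|G|$. Consequently
\[
\sum_{y\in G}d(y)\le2\cdot10^{-5}m|G|+mt+O(|G|).
\]
Substituting this in Lemma~\ref{lem:flow} shows that, for every $F\subseteq G$,
\begin{equation}\label{eq:inflow}
\sum_{y\in F}f(y)\le|F|-\frac{|G|}{30m}+\frac{|G\setminus F|+600t}{m}.
\end{equation}
For $F=G$ the left side is at least $|Y|$, so $t\ge|G|/(40m)$. If $|G|<n^2$, then (F1) gives $(c_0m-1)|Y|=O(|G|\log n)$, whence $t\ge|G|/2\ge(c_0m-1)/2$. In all cases, therefore,
\begin{equation}\label{eq:t}
n=O(t),\qquad s=O(nt),\qquad |G|=O(nt),\qquad\beta=O(nt).
\end{equation}

\medskip
\emph{Step 2: a short record of $\gamma$.} Choose $T\subseteq G$ by including each element independently with probability $n^{-7/5}$. Let $Y_0$ and $U$ be the sets of lower ends of edges going down from $T$ that lie inside and outside $Y$, respectively. By \eqref{eq:t}, the expectation of $|T|+|U|$ is $O(tn^{-2/5})$.

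Suppose that $y\in G$ has at least $\sqrt n$ edges going down to $Y$. By (F1), at least $\sqrt n(c_0m-2)$ other elements of $G$ are joined by edges to their lower ends. So $y\notin Y_0^+$ with probability at most $\exp(-cn^{1/10})$, for a constant $c>0$. Every other good $y\in G$ is the upper end of at least $c_0m-\sqrt n$ boundary edges. Hence the remaining elements of $G$, including the bad ones, number $O(t)$. By Markov's inequality we may fix $T$ such that
\begin{itemize}
\item $|T|+|U|=O(tn^{-2/5})$ and $|G\setminus Y_0^+|=O(t)$;
\item $O(t\sqrt n)$ edges go up from $Y$ to $G\setminus Y_0^+$.
\end{itemize}
Let $Y_1$ consist of the elements of $Y$ with more than $n^{3/4}$ edges going up to $G\setminus Y_0^+$. Let $\gamma_0$ be the set of bad elements of $\gamma$. The \emph{record} of $\gamma$ is $(T,U,Y_1,\gamma_0)$, and its total size is $O(tn^{-1/4})$.

Every element of the record is within distance $2$ of $\gamma$. Every element of $\gamma$ lies in $\gamma_0\cup Y_1$ or is within distance $3$ of $T$. Since $\gamma$ is $2$-linked, the union of the four sets is $8$-linked, and it remains so if we add any subset of $G$.

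The record determines $Y_0$, and hence the sets
\begin{align*}
F&=(Y_0\cup Y_1)^+\subseteq G,\\
S&=\{x\in D:\ x\text{ is good and }|\{x\}^+\setminus F|\le n^{3/4}\}\supseteq Y.
\end{align*}
Each element of $S\setminus Y$ is the lower end of at least $c_0m-1-n^{3/4}$ boundary edges, so $|S\setminus Y|=O(t)$. It follows that $O(tn^{3/4})$ edges go up from $S$ to elements outside $F$, and these carry a total flow of $O(tn^{-1/4})$. The flow leaving $S$ equals $|S|$. By \eqref{eq:inflow}, the set $C=S\cup\gamma_0$ therefore satisfies
\begin{equation}\label{eq:container}
\gamma\subseteq C,\qquad|C|\le|F|+O(tn^{-1/4}).
\end{equation}

\medskip
\emph{Step 3: summation.} Every set $X$ with $\gamma\setminus\gamma^+\subseteq X\subseteq\gamma$ generates $\gamma$ as a filter of $D$, and there are $2^{|\gamma^+\cap D|}$ such sets. Different clusters thus give disjoint families of sets. For any family $\Gamma$ of clusters contained in a common set $C$, we conclude that
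\begin{equation}\label{eq:kraft}
\sum_{\gamma\in\Gamma}2^{-g(\gamma)}\le\sum_{\gamma\in\Gamma}2^{|\gamma^+\cap D|-|\gamma^+|}\le\max_{\gamma\in\Gamma}2^{|C|-|\gamma^+|}.
\end{equation}

Fix $t$, and first consider the clusters with $|G\setminus F|>t/\log^2n$. By (F3) they have at most $2^nn^{O(tn^{-1/4})}$ different records. By \eqref{eq:container} and \eqref{eq:kraft}, those with a given record contribute at most $2^{O(tn^{-1/4})-t/\log^2n}$.

For the other clusters, append $G\setminus F$ to the record. By (F3) there are at most $2^nn^{O(t/\log^2n)}=2^{n+o(t)}$ extended records. Each determines $G$, and hence $Y$. Applying \eqref{eq:kraft} with $C=Y\cup\gamma_0$, we see that the clusters with a given extended record contribute at most $2^{-t+o(t)}$.

The total for each $t$ is thus at most $2^{n-t/(2\log^2n)}$. By \eqref{eq:t}, $t$ is at least a positive constant times $n+s/n$. Summing over these values of $t$ proves the proposition.
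\end{proof}

\section{Weighted games}\label{sec:weighted}

\begin{theorem}\label{thm:main2}
There is a constant $C$ such that the following holds for all sufficiently large $n$. If $C\le r\le2^n-C$, then at least one of the ranks $r$ and $2^n-r$ of $\W_n$ is deficient. The poset $\W_n$ is not Sperner.
\end{theorem}

We control the covering relations with the simplest case of trade robustness~\cite{TZ92}. In a weighted game, two winning coalitions cannot have the same vector sum as two losing coalitions, since the first pair weighs more than the second. We call such an equality a \emph{trade}.

\subsection{Independent ties}

\begin{lemma}\label{lem:ties}
For each $t\ge3$ there is a constant $C_t$ with the following property. Let $0\le\rho\le2^m$ be an integer at distance at least $C_t$ from each of $0$, $2^{m-1}$ and $2^m$. Then there are distinct positive weights $u$ on $[m]$ and a number $\theta\ne u([m])/2$ such that exactly $\rho$ coalitions weigh less than $\theta$, and the coalitions of weight $\theta$ form an affinely independent set of size $t$.
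\end{lemma}

\begin{proof}
Taking complements replaces $\rho$ by $2^m-\rho-t$, so it suffices to treat $\rho<2^{m-1}$. The same observation shows that $\theta\ne u([m])/2$ is automatic if $C_t\ge t$.

Let $t=3$. Choose integers $3\le j\le m-3$ and $0\le z_1<z_2<z_3<2^j$, and put $\theta=2^{j+2}$. Use the weights $1,2,\dots,2^{j-1}$ and $\theta-z_1,\theta-z_2,\theta-z_3$, and give all remaining players distinct weights above $\theta$. There are three ties, and they are affinely independent. We have $\rho=2^j+z_1+z_2+z_3$, which takes every value from $2^j+3$ to $2^{j+2}-6$. As $j$ varies, we obtain every $\rho$ from $11$ to $2^{m-1}-6$.

Now suppose that $(u,\theta)$ has independent ties $x_1,\dots,x_t$, with $\rho$ coalitions below them. Let $b_1=3$ and choose $b_2,\dots,b_t\in\{0,1,2,4,5,6\}$. By affine independence, we can change $(u,\theta)$ by an amount proportional to a small $\eps>0$ so that $u(x_i)=\theta-b_i\eps$ for all $i$. Add three players of weights $\eps,2\eps,3\eps$. Their subsets weigh $\eps$ times $0,1,2,3,3,4,5,6$.

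The coalition $x_1$ now has two extensions of weight $\theta$ and three lighter ones. Each other $x_i$ has one extension of weight $\theta$ and, at our choice, $0,1,2,5,6$ or $7$ lighter ones. Since $t\ge3$, we can make the number of coalitions below $\theta$ equal to any of $8\rho+3,\dots,8\rho+10$. The $t+1$ new ties are affinely independent: projecting to the old players shows that a dependence could involve only the two extensions of $x_1$, and these are distinct. The lemma follows by induction on $t$.
\end{proof}

\subsection{Polytopes meeting at a point}

We combine the weights of Lemma~\ref{lem:ties} with a group of much stronger players.

\begin{definition}
A \emph{frame} consists of a set $T$ of players with integer weights $v$, a special player $a\in T$, and a target $\sigma$, of one of the following types. In both, $e\ge0$ is arbitrary.
\begin{enumerate}
\item[I.] For $1\le k\le c$, take $\sigma=v(a)=k$, together with $c$ players of weight $1$ and $e$ players of weight $k+1$. The coalitions of weight $\sigma$ are $p_0=\{a\}$ and the $d=\binom ck$ subsets $p_1,\dots,p_d$ of size $k$ of those $c$ players.
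\item[II.] For $c\ge3$, take $\sigma=c+2e$ and $v(a)=\sigma-1$, together with $c$ players of weight $1$ and $e$ players of weight $2$. The coalitions of weight $\sigma$ are $p_0=T\setminus\{a\}$ and the $d=c$ pairs $p_1,\dots,p_d$ formed by $a$ and a player of weight $1$.
\end{enumerate}
\end{definition}

Call $p\subseteq T$ \emph{light} if $v(p)<\sigma$, and let $\ell$ be the number of light coalitions. Then $\ell=\sum_{i<k}\binom ci$ in type I, and $\ell=2^{|T|-1}$ in type II. Every inclusion-maximal light coalition $p$ satisfies
\begin{equation}\label{eq:between}
p_i\cap p_j\subseteq p\subseteq p_i\cup p_j\qquad\text{for some }i>j\ge0.
\end{equation}
In type I, $p$ is contained in some $p_i$ with $i\ge1$, and we take $j=0$. In type II, either $p=\{a\}=p_2\cap p_1$, or $p$ is $p_0$ with one player removed. In the latter case $p$ contains a player of weight $1$, and again we can take $j=0$.

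Fix a frame and $m=n-|T|$ further players, with $u,\theta,\rho,t$ as in Lemma~\ref{lem:ties}. \emph{In type II we require $\rho>2^{m-1}$.} Let $X$ be the set of $t$ ties. We write coalitions as pairs $(p,y)$ with $p\subseteq T$ and $y\subseteq[m]$, and put $\bar y=[m]\setminus y$.

An \emph{assignment} is a map $\alpha:X\to\{0,1,\dots,d+1\}$. We extend it by $\alpha(y)=0$ if $u(y)<\theta$, and $\alpha(y)=d+1$ if $u(y)>\theta$. Let $g_\alpha$ be the game whose losing coalitions are
\begin{equation}\label{eq:game}
\begin{gathered}
(p,y)\ \text{ with $p$ light},\\
(p_i,y)\ \text{ with $i\ge1$ and $\alpha(y)\le i$},\qquad
(p_0,\bar y)\ \text{ with $\alpha(y)\ge1$}.
\end{gathered}
\end{equation}
Distinct assignments give distinct games. Give the value $0$ the \emph{score} $d-1$, and each value $i\ge1$ the score $d+1-i$. If $s(\alpha)$ is the total score of $\alpha$ on $X$, then counting \eqref{eq:game} gives
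\begin{equation}\label{eq:rank}
\operatorname{rank}(g_\alpha)=(\ell+1)2^m+(d-1)\rho+s(\alpha).
\end{equation}

\begin{lemma}\label{lem:realize}
There is a single numbering of the players under which every $g_\alpha$ belongs to $\W_n$.
\end{lemma}

\begin{proof}
Give the players of $T$ distinct powers of $2$ as auxiliary weights $\tau$, with $\tau(a)$ least in type I and greatest in type II. Put $\tau_i=\tau(p_i)$. We may index $p_1,\dots,p_d$ so that $\tau_0<\tau_1<\dots<\tau_d$, and we use this indexing throughout. Set $\tau_{-1}=-\infty$ and $\tau_{d+1}=\infty$.

Since $X$ is affinely independent, there is an affine function $\psi$ with $\tau_{\alpha(x)-1}<\psi(x)<\tau_{\alpha(x)}$ for all $x\in X$. Let $\phi(y)=u(y)-\theta+\eps\psi(y)$, and let $\kappa$ be the constant $\phi(y)+\phi(\bar y)$. Let $\chi(p)$ be $1$ if $p$ agrees with $p_0$ on the player $a$, and $0$ otherwise. Thus $\chi$ is affine, and it vanishes at $p_1,\dots,p_d$. Consider the affine function
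\[
\Phi(p,y)=R\,(v(p)-\sigma)-\eps\tau(p)+\phi(y)-\kappa\chi(p),
\]
where $R$ is large and $\eps>0$ is small. If $v(p)\neq\sigma$, its sign is that of $v(p)-\sigma$. Also
\[
\Phi(p_i,y)=\phi(y)-\eps\tau_i\quad(i\ge1),\qquad\Phi(p_0,\bar y)=-\phi(y)-\eps\tau_0.
\]
Hence $\Phi'=\Phi+2\eps\tau_0\chi$ agrees with $\Phi$ at $(p_i,y)$ for $i\ge1$, and equals $\eps\tau_0-\phi(y)$ at $(p_0,\bar y)$. So $\Phi'$ is negative exactly on the coalitions \eqref{eq:game}.

The coefficients of $\Phi'$ are the weights of the players. A player $i\in T\setminus\{a\}$ has weight $Rv(i)-\eps\tau(i)$. As $\eps\to0$, the weight of $a$ tends to $Rv(a)\pm(u([m])-2\theta)\ne Rv(a)$, and the remaining weights tend to the distinct numbers $u(i)$. All weights are therefore positive and distinct, and their order does not depend on $\alpha$.
\end{proof}

As $\eps\to0$, all these realizations approach one point, at which the closures of the polytopes of the games $g_\alpha$ meet. Call $\alpha$ \emph{full} if it takes each of the values $1,\dots,d$ on $X$.

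\begin{lemma}\label{lem:closed}
If $\alpha$ is full, then every weighted game obtained from $g_\alpha$ by making one losing coalition win is $g_{\alpha'}$ for some assignment $\alpha'$.
\end{lemma}

\begin{proof}
Choose $x_i\in X$ with $\alpha(x_i)=i$ for $1\le i\le d$. We distinguish three cases according to the coalition that becomes winning. Each displayed equation below would be a trade in the new game, with the winning coalitions on the left.

\emph{Case 1: $(p,y)$ with $p$ light.} By monotonicity, $p$ is a maximal light coalition. Take $i$ and $j$ from \eqref{eq:between}. Then $p'=p_i+p_j-p$ is a coalition with $v(p')>\sigma$. There is an $x$ such that $(p_i,x)$ and $(p_j,\bar x)$ both lose. If $j=0$, take $x=x_1$. If $j>0$, the frame has type II, and $\rho>2^{m-1}$ provides an $x$ with $\alpha(x)=\alpha(\bar x)=0$. This case is excluded by
\[
(p,y)+(p',\bar y)=(p_i,x)+(p_j,\bar x).
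\]

\emph{Case 2: $(p_i,y)$ with $i\ge1$.} The possibilities $\alpha(y)=0$ and $1\le\alpha(y)<i$ are excluded, respectively, by
\begin{align*}
(p_i,y)+(p_0,\bar y)&=(p_i,x_1)+(p_0,\bar x_1),\\
(p_i,y)+(p_{i-1},x_i)&=(p_{i-1},y)+(p_i,x_i).
\end{align*}
So $\alpha(y)=i$. Then $y\in X$, and the new game arises by changing $\alpha(y)$ to $i+1$.

\emph{Case 3: $(p_0,\bar y)$.} The possibility $\alpha(y)\ge2$ is excluded by
\[
(p_0,\bar y)+(p_1,y)=(p_0,\bar x_1)+(p_1,x_1).
\]
So $\alpha(y)=1$. Then $y\in X$, and the new game arises by changing $\alpha(y)$ to $0$.
\end{proof}

Let $\HH$ consist of the games $g_\alpha$ with $\alpha$ full and $s(\alpha)=s+1$. Lemmas~\ref{lem:realize} and~\ref{lem:closed}, together with \eqref{eq:rank}, give the following criterion.

\begin{corollary}\label{cor:criterion}
If there are more full assignments of score $s+1$ than assignments of score $s$, then rank $(\ell+1)2^m+(d-1)\rho+s$ of $\W_n$ is deficient.
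\end{corollary}

\begin{example}\label{ex:middle}
Take the frame of type I with $k=c=1$ and $e=0$, so that $d=\ell=1$ and $m=n-2$. Let $\rho=2^{m-2}$. There are $\binom ts2^{t-s}$ assignments of score $s$, and every assignment of positive score is full. The criterion holds when $t>3s+2$. Hence, for each fixed $s\ge0$, rank $2^{n-1}+s$ is deficient for all large $n$. Taking $s=0$ and $t$ arbitrary also shows that the size of rank $2^{n-1}$ tends to infinity. \hfill$\Diamond$
\end{example}

\subsection{Reaching the remaining ranks}

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
Fix $d\ge2$. Choose the $t$ values of an assignment independently, each with probability proportional to $2^{-\text{score}}$, and let $\mu$ be the mean score of one value. The possible scores of one value are $0,\dots,d$. By the local central limit theorem for lattice variables~\cite[Section 3.5]{Dur}, there is a constant $c_d>0$ such that the probability of $s(\alpha)=\lfloor\mu t\rfloor+i$ is $(c_d+o(1))/\sqrt t$ as $t\to\infty$, for each $0\le i\le d$. The probability that $\alpha$ is not full is exponentially small in $t$. Each assignment of score $s+1$ is half as likely as each assignment of score $s$. So for $\lfloor\mu t\rfloor\le s<\lfloor\mu t\rfloor+d$, the ratio of the two counts in Corollary~\ref{cor:criterion} tends to $2$.

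Fix $t=t(d)$ so that the criterion holds for these $d$ consecutive values of $s$. Every integer $r$ can be written as $(\ell+1)2^m+(d-1)\rho+s$ with one of these $s$ and an integer $\rho$. Thus $r$ is deficient whenever this $\rho$ is allowed. If $m$ exceeds a constant depending only on $d$, that is the case when $r/2^m$ lies in one of the intervals
\[
\Bigl(\ell+1,\ \ell+\frac{d+1}2\Bigr)\ \text{ (type I only)},\qquad\Bigl(\ell+\frac{d+1}2,\ \ell+d\Bigr),
\]
at distance at least $1/100$ from its endpoints.

Let $j\le n-6$. We use the six frames below, choosing $e\ge0$ so that $|T|+m=n$. Recall that $\ell2^m=2^{n-1}$ in type II.

\begin{center}
\begin{tabular}{lccc}
\toprule
Type I & $(\ell,d)$ & $m$ & Intervals for $r/2^j$\\
\midrule
$k=2,\ c=4$ & $(5,6)$ & $j+1$ & $(12,17),\ (17,22)$\\
$k=1,\ c=2$ & $(1,2)$ & $j+3$ & $(16,20),\ (20,24)$\\
$k=3,\ c=5$ & $(16,10)$ & $j$ & $(17,21.5),\ (21.5,26)$\\
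\midrule
Type II & $d$ & $m$ & Interval for $(r-2^{n-1})/2^j$\\
\midrule
$c=5$ & $5$ & $j$ & $(3,5)$\\
$c=3$ & $3$ & $j+1$ & $(4,6)$\\
$c=4$ & $4$ & $j+1$ & $(5,8)$\\
\bottomrule
\end{tabular}
\end{center}

\noindent
After allowing for the margins at the endpoints, the first three rows cover $[12.5,25]$ and the last three cover $[3.5,7]$. Let $j$ run from a large constant to $n-6$. For some constant $C$, rank $r$ is then deficient whenever
\[
C\le r\le25\cdot2^{n-6}\qquad\text{or}\qquad C\le r-2^{n-1}\le7\cdot2^{n-6}.
\]
Example~\ref{ex:middle} adds the ranks with $0\le r-2^{n-1}<C$. Since $25+7=32$, every $r$ with $C\le r\le2^{n-1}$ has $r$ or $2^n-r$ in one of these ranges. This proves the first assertion.

If a losing coalition of a linear game contains player $i$, then $\{1\},\dots,\{i\}$ all lose. So a game of rank less than $C$ has all its losing coalitions among the weakest $C$ players, and the number of such games is bounded independently of $n$. By duality and Example~\ref{ex:middle}, every largest rank lies between $C$ and $2^n-C$ when $n$ is large. Hence $\W_n$ is not Sperner.
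\end{proof}

\section{Future directions}\label{sec:future}

We have made no attempt to optimize the number of players, and the proof for linear games requires $n$ to be very large. It would be interesting to find the first $n$ at which each poset fails to be Sperner.

Theorem~\ref{thm:main1} gives a large \emph{difference} between the width of the poset and its largest rank. We have not shown that their \emph{ratio} stays bounded away from $1$, and it may well tend to $1$ for each of the three posets.

Finally, Mason and Parsley also consider the poset $\Pi_n$ of proper linear games. The families in Section~\ref{sec:simple} were constructed without regard to properness, and we leave open whether $\Pi_n$ is Sperner. Our arguments compare only parts of consecutive ranks, so they also leave open whether $J_n$ is rank-unimodal.

\end{document}
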